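# Bandits with Reactive Budgets: Regret Lower Bounds and the Boundary of Learnability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multi-armed bandits with budgets in which the budgets react to the allocation. In every time slot, each advertiser tops up her account by an increasing function of her own estimate of her click-through rate. The estimate may be any averaging rule applied to the impressions she has received. We determine exactly which rules allow sublinear regret: it is achievable if and only if the estimate of every advertiser worth displaying almost surely returns arbitrarily close to 1, infinitely often. This holds under cost-per-impression pricing, and under cost-per-click pricing when no such advertiser can afford every slot. In particular, if a single advertiser uses a strongly consistent estimate, every algorithm has linear regret. For advertisers who remember their last $w(t)$ impressions out of $t$, the transition occurs when $w(t)$ is an explicit multiple of $\log t$. For windows of fixed length we give a logarithmic regret lower bound and an algorithm which attains it. There, under cost-per-impression pricing, both the greedy policy and B-KL-UCB have linear regret.

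**Keywords:** ad-display optimization; multi-armed bandits; budgets; feedback; optimal stopping; KL-UCB

## 1. INTRODUCTION

A search engine choosing among ads with unknown click-through rates (CTRs) faces a multi-armed bandit problem. Without constraints, the best achievable regret over $T$ slots is a known multiple of $\log T$ [12], and KL-UCB attains it [9]. Advertisers have limited funds, however, which leads to bandits with per-arm budgets [10, 16].

Combes, Jiang and Srikant [5] showed that the classical picture survives. The greedy policy, which plays the best arm whose budget is not exhausted, is optimal. Their algorithm B-KL-UCB has regret $O(\log T)$ for any non-decreasing budgets, even budgets that depend on the sample path. They motivate this generality by advertisers who revise their spending in the light of past CTRs.

Their proofs run two policies against the same budgets. A budget may therefore depend on the table of rewards, but not on the policy. An actual advertiser sees only the impressions she has been given, so her budget does depend on the policy. We ask what happens when she behaves as the motivation suggests: **if each advertiser funds her account according to the CTR she has observed, can the platform still learn?**

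The new effect is that an advertiser who is not displayed receives no news. The platform can *park* her after a lucky streak, let her deposit at a high rate, and spend the money later. Whether a given streak is worth stopping for may depend on the unknown CTR.

### Our contribution

(a) We associate with each averaging rule its *ceiling*, the almost sure limit superior of the advertiser's estimate. If a ceiling is below 1, every algorithm has linear regret on one of two fixed instances (Theorem 4.1). This occurs although no advertiser ever leaves and every account keeps receiving money.

(b) Conversely, if the ceilings equal 1, regret $o(T)$ is achievable uniformly over all instances (Theorem 5.1). No stationarity or mixing is assumed, and advertisers may use different rules. The algorithm uses sequential ranks to turn clicks of unknown mean into an exactly i.i.d. sequence of known mean, and runs an optimal policy on that sequence.

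(c) We evaluate the criterion (Corollary 6.1). Lifetime averages and Beta posterior means force linear regret, while exponential smoothing does not. A growing window $w(t)$ allows sublinear regret exactly when $\liminf w(t)/\log t\le 1/\log(1/\mu_0)$, where $\mu_0$ is the value of the platform's outside option.

(d) For fixed windows we find the optimal reward up to $O(1)$ and the optimal coefficient of $\log T$ in the regret (Proposition 2, Theorems 4.2 and 5.3). The coefficient has the form found in [5], with budgets replaced by effective budgets that account for parking.

### Related Work

The closest work is [5], together with [10, 16]. In these papers budgets do not depend on the policy. Bandits with knapsacks [2] have been extended to replenishable resources [3, 11]. Kumar and Kleinberg [11] obtain logarithmic regret when each arm changes the resources by a fixed amount in conditional expectation. In our model that amount depends on the history. Algorithm 2 borrows their idea of a reserve that shrinks towards the horizon.

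Feedback is known to hurt in other models. With self-reinforcing user arrivals, UCB has linear regret, but other algorithms do not [15]. Linear regret is unavoidable against adversaries with unbounded memory [1], and in survival bandits, where ruin ends the game [14]. We know of no earlier treatment of the present model, and none of these results gives a criterion for it.

Stopping a running average at a lucky moment is the Chow–Robbins problem [4]. The logarithmic scale in (c) comes from the Erdős–Rényi law for moving averages [6]. The independence of sequential ranks is classical [13], and underlies online conformal prediction [18]. The lower bound in (d) uses the testing argument of [5].

Section 2 gives the model and Section 3 the preliminary results. Sections 4 and 5 state the lower and upper bounds, Section 6 applies them, and Section 7 concludes. Proofs are in Section 9, and quoted results are in the appendix.

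## 2. THE MODEL

There are $K\ge1$ advertisers and a house ad, called arm 0. The house ad is always available and has a known mean $\mu_0\in[0,1)$. The case $\mu_0=0$ corresponds to leaving the slot empty.

The $i$-th impression of advertiser $k$ yields a Bernoulli reward $X_k(i)$ of mean $\mu_k$. Rewards are independent, and the instance $\mu\in(0,1)^K$ is unknown. One arm is played in each slot $n=1,\dots,T$. We write $t_k(n)$ for the number of plays of arm $k$ in the first $n$ slots, and call it the *position* of $k$. A slot in which $k$ is not played is a *pause* of $k$.

After $t$ impressions, advertiser $k$ estimates her CTR by the *score*

$$p_k(t)=\sum_{i=1}^t a_k(t,i)X_k(i)+\Big(1-\sum_{i=1}^t a_k(t,i)\Big)q_k .$$

Here $q_k\in[0,1)$ is her prior guess, and the weights are deterministic and non-negative, with $\sum_i a_k(t,i)\le1$. We assume only that they form an *averaging rule*:

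$$\lim_{t\to\infty}\sum_i a_k(t,i)=1,\qquad \lim_{t\to\infty}a_k(t,i)=0\ \text{ for each } i .$$

In every slot she deposits $g_k(\text{current score})$, where $g_k:[0,1]\to(0,1)$ is continuous and strictly increasing. Her $i$-th impression costs her $e_k(i)$, and we consider two pricing models:

- Cost-per-impression (CPI): $e_k(i)=1$.
- Cost-per-click (CPC): $e_k(i)=X_k(i)$.

Her balance after $n$ slots is

$$B_k(n)=\sum_{s=0}^{n-1}g_k\big(p_k(t_k(s))\big)-\sum_{i=1}^{t_k(n)}e_k(i),$$

and she is *available* in slot $n$ if $B_k(n-1)\ge1$. Balances are thus non-negative. A constant $g_k$ would give the incremental budgets of [5, 10].

Policies are adaptive, may be randomized, and know everything except $\mu$, including $T$. The reward and the regret of a policy $\pi$ are

$$V^\pi_\mu(T)=\sum_{k=0}^K\mu_k\mathbb E[t_k(T)],\qquad R^\pi_\mu(T)=V^\star_\mu(T)-V^\pi_\mu(T),$$

where $V^\star_\mu(T)=\max_\pi V^\pi_\mu(T)$. As in [5], the benchmark is the best policy that knows $\mu$. By backward induction, a deterministic optimal policy exists.

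REMARK 1. It matters that deposits cannot be taken back. Suppose instead that an advertiser authorizes impression $t+1$ in slot $n$ whenever $t+1\le n\,g_k(p_k(t))$. Her budget is then $\min\{t:t+1>n\,g_k(p_k(t))\}$. This is non-decreasing in $n$ and independent of the policy, so it is a general budget in the sense of [5].

## 3. PRELIMINARY RESULTS

### 3.1 Some notations

Let $G_k=g_k(1)$, $\underline g=\min_k g_k(0)$ and $\theta=1+\lceil1/\underline g\rceil$. Any advertiser becomes available after at most $\theta-1$ pauses. We write $I(\cdot,\cdot)$ for the Bernoulli Kullback–Leibler divergence, $\bar\mu_k(t)$ for the mean of $X_k(1),\dots,X_k(t)$, and $f(T)=\log T+3\log\log T$.

### 3.2 The ceiling

PROPOSITION 1. *There is a function $\alpha_k:(0,1)\to(0,1]$ such that $\limsup_t p_k(t)=\alpha_k(\mu_k)$ almost surely. It is continuous and non-decreasing, and $\alpha_k(x)\ge x$.*

We call $\alpha_k$ the *ceiling* of advertiser $k$. It depends on her weights only.

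### 3.3 Optimal reward for fixed windows

We say that the advertisers have *fixed windows* if, for some integers $w_k\ge1$, we have $a_k(t,i)=1/w_k$ for $t-w_k<i\le t$ and $a_k(t,i)=0$ otherwise. In this case define

$$\bar g_k=\mathbb E[g_k(p_k(w_k))],\qquad \lambda_k=\mathbb E[e_k(1)]+G_k-\bar g_k,\qquad d_k=G_k/\lambda_k,$$

and set $d_0=\infty$. The *effective budget* $d_k$ is the fraction of slots that advertiser $k$ can pay for if she always pauses at score 1.

An instance is *separated* if $\mu_0,\dots,\mu_K$ are distinct and no subset of the $d_k$ sums to 1. Each $\lambda_k$ is a non-constant polynomial in $\mu_k$, so almost every instance is separated. For a separated instance, let $\nu\in\{\mu_0,\dots,\mu_K\}$ be the mean satisfying

$$\sum_{k:\mu_k>\nu}d_k<1<\sum_{k:\mu_k\ge\nu}d_k .$$

Arms with $\mu_k>\nu$ are called *top* arms. Finally let

$$\bar R=\nu+\sum_{k\text{ top}}d_k(\mu_k-\nu),\qquad \delta=\sum_{k\ge1:\ \mu_k<\nu}\frac{\nu-\mu_k}{I(\mu_k,\nu)} .$$

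PROPOSITION 2. *For fixed windows and a separated instance, $V^\star_\mu(T)=\bar RT+O(1)$.*

## 4. REGRET LOWER BOUNDS

THEOREM 4.1. *Suppose that $\alpha_k(x)<1$ for some advertiser $k$ and some $x\in(\mu_0,1)$. In the CPC case suppose also that $x>G_k$. Then there are two instances $\mu,\mu'$, which differ only in coordinate $k$, such that*

$$\liminf_{T\to\infty}\ \inf_\pi\ \frac{\max\{R^\pi_\mu(T),R^\pi_{\mu'}(T)\}}{T}>0 .$$

The proof finds a short history whose score lies above the ceiling under $\mu$ and below the ceiling under $\mu'$. Under $\mu$, such scores eventually stop occurring, so the platform should park early. Under $\mu'$, better scores are certain to come, so it should not. A short history cannot reliably tell the two cases apart. We never identify the optimal policy: we improve an arbitrary policy by moving its pauses.

For fixed windows, call a policy *uniformly good* if its regret is $o(T^a)$ for every $a>0$ on every separated instance.

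THEOREM 4.2. *For fixed windows, every uniformly good policy satisfies $\liminf_T R^\pi_\mu(T)/\log T\ge\delta$ on every separated instance.*

The policies of [5] do not approach this bound. Recall that B-KL-UCB plays the available arm with the largest KL-UCB index. We give arm 0 the index $\mu_0$.

PROPOSITION 3. *Consider fixed windows, CPI pricing, and a separated instance whose best arm is an advertiser. Both B-KL-UCB and the greedy policy that knows $\mu$ have regret $\Omega(T)$.*

## 5. REGRET UPPER BOUNDS

In both algorithms below, if the advertiser to be played is unavailable, slots of arm 0 are inserted until she becomes available.

### 5.1 General averaging rules

One would like to estimate $\mu$ and then follow a policy that is optimal for the estimate. However, such a policy comes with no guarantee when it is fed $T$ samples of a slightly different mean. We therefore feed it virtual samples that have exactly the law it expects.

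**Algorithm 1: Rank-and-Replay** (parameters $\epsilon>0$, $m$, and $M\ge2m$)

1. Give each advertiser $m$ impressions. Set $\hat\mu_k=\bar\mu_k(m)-2\epsilon$ and $\mathcal K=\{k\ge1:\hat\mu_k>\mu_0+\sqrt\epsilon\}$.
2. Play each $k\in\mathcal K$ up to position $\sigma_k=\min\{t\ge M:p_k(t)\ge1-\epsilon\}$.
3. Simulate from scratch an optimal $T$-slot policy for the instance $(\hat\mu_k)_{k\in\mathcal K}$, on the virtual rewards $Y_k$ defined below. Replay its slots in order. If the virtual slot is the $i$-th impression of advertiser $k$ and $i>\sigma_k$, play $k$. Otherwise play arm 0.

The algorithm draws $Y_k(1),\dots,Y_k(m)$ itself, as independent Bernoulli variables of mean $\hat\mu_k$. It also draws independent uniform variables $\xi_k(j),\xi'_k(j)\in(0,1)$. Let $\rho_k(j)$ be the rank, counted from the top, of $X_k(m+j)+\xi_k(j)$ among the numbers $X_k(m+l)+\xi_k(l)$, $1\le l\le j$. Then set

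$$U_k(j)=\frac{\rho_k(j)-\xi'_k(j)}{j},\qquad Y_k(m+j)=\mathbf 1\{U_k(j)\le\hat\mu_k\}.$$

The real position of each advertiser is never behind her virtual position, so each virtual reward can be computed when it is needed.

THEOREM 5.1. *Suppose that $\alpha_k(x)=1$ for all advertisers $k$ and all $x\in(\mu_0,1)$. With parameters suitably chosen as functions of $T$, Rank-and-Replay satisfies $\sup_\mu R^\pi_\mu(T)=o(T)$, in both the CPI and CPC cases.*

Together with Theorem 4.1, this gives our main result.

COROLLARY 5.2. *Consider the CPI case, or the CPC case with $G_k\le\mu_0$ for all $k$. The following are equivalent:*

*(i) some policy has regret $o(T)$ on each instance;*

*(ii) some policy has regret $o(T)$ uniformly over all instances;*

*(iii) $\alpha_k(x)=1$ for all advertisers $k$ and all $x\in(\mu_0,1)$.*

The condition $G_k\le\mu_0$ ensures that no advertiser who beats the house ad can afford every slot. In the CPI case this already follows from $G_k<1$.

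### 5.2 Fixed windows

A *run* of advertiser $k$ consists in playing her repeatedly until an impression leaves her score equal to 1. A run of arm 0 is a single slot. At position $t\ge1$, advertiser $k$ has the non-increasing index

$$b_k(t)=\min_{1\le s\le t}\ \max\{x\in[\bar\mu_k(s),1]:sI(\bar\mu_k(s),x)\le f(T)\}.$$

After $n$ slots she is *eligible* if her balance covers the reserve $r(n)$:

$$B_k(n)\ge r(n):=1+\sqrt{\min(n,T-n)} .$$

Arm 0 is always eligible and has index $\mu_0$.

**Algorithm 2: Park-KL-UCB**

1. Perform one run of each advertiser.
2. From then on, whenever a run ends, start a run of the eligible arm with the largest index.

This algorithm does not need to know the functions $g_k$ if it observes the balances.

THEOREM 5.3. *Consider fixed windows, a separated instance, and CPI or CPC pricing.*

*(i) For every sufficiently small $\eta>0$, Park-KL-UCB satisfies*

$$R^\pi_\mu(T)\le f(T)\sum_{k\ge1:\ \mu_k<\nu}\frac{\nu-\mu_k}{I(\mu_k+\eta,\nu)}+O(1).$$

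*(ii) Consequently $\limsup_T R^\pi_\mu(T)/\log T\le\delta$, and Park-KL-UCB is asymptotically optimal.*

## 6. EXAMPLES

COROLLARY 6.1. *(i) Suppose that some advertiser's score converges almost surely to her CTR, whatever its value. Then linear regret is unavoidable in both pricing models. This covers the lifetime average and the posterior mean under any Beta prior.*

*(ii) Suppose that every advertiser uses exponential smoothing, $p_k(t)=(1-s_k)p_k(t-1)+s_kX_k(t)$ with $s_k\in(0,1]$. Then sublinear regret is achievable.*

*(iii) Suppose that advertiser $k$ puts weight $1/w_k(t)$ on each of her last $\min(t,w_k(t))$ impressions, where $w_k$ is a non-decreasing sequence of positive integers. In the setting of Corollary 5.2, sublinear regret is achievable if and only if*

$$\liminf_{t\to\infty}\frac{w_k(t)}{\log t}\le\frac1{\log(1/\mu_0)}\qquad\text{for all }k,$$

*where the right-hand side is 0 if $\mu_0=0$.*

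Almost sure convergence in (i) cannot be weakened to convergence in probability. A window of length about $\sqrt{\log t}$ gives a score that converges in probability, yet it allows sublinear regret. Also, a finite trial period during which the advertiser ignores her clicks does not change her ceiling, so it does not restore learnability.

## 7. CONCLUSION

When budgets react to observed performance, the platform's ability to learn is decided by the advertisers' estimators. Sublinear regret requires that each advertiser worth displaying can always be brought back to a nearly perfect opinion of her ad, and this condition is also sufficient. With fixed windows, the logarithmic theory of [5] is recovered once pauses are placed correctly.

The results are asymptotic. The constant in Theorem 4.1 can be very small, and our $O(1)$ terms for fixed windows grow exponentially with the window length. Rank-and-Replay is not computationally efficient, and both algorithms use the horizon. The optimal rate for unbounded windows below the threshold remains open.

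## 9. PROOFS

We drop the index $k$ when a single advertiser is concerned. We write $p^X$ and $p^Y$ for the scores computed from reward sequences $X$ and $Y$.

### 9.1 Proof of Proposition 1

Changing finitely many rewards changes $p(t)$ by $o(1)$. By Kolmogorov's zero–one law, $\limsup_t p(t)$ is therefore an almost sure constant $\alpha(x)$ when the mean is $x$. The reverse Fatou lemma gives $\alpha(x)\ge\limsup_t\mathbb E[p(t)]=x$.

Let $x<y$ and let $Y$ be i.i.d. of mean $y$. Obtain $X$ by keeping each click of $Y$ independently with probability $x/y$. Then $p^X\le p^Y$, so $\alpha(x)\le\alpha(y)$. Moreover $\mathbb E[p^X(t)\mid Y]\ge(x/y)p^Y(t)$, so the conditional reverse Fatou lemma gives $\alpha(x)\ge(x/y)\alpha(y)$. These two inequalities imply continuity. □

### 9.2 Exchange lemma

Fix an advertiser and a policy $\pi$. Call *seed* the internal randomness of $\pi$ together with the rewards of all other arms. Let $t$ be her number of impressions by time $T$, and let $z_i$ be her number of pauses at position $i$. Then $T=t+\sum_i z_i$, and $z_i$ is a function of the seed and $X(1),\dots,X(i)$.

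A *plan* is a sequence of non-negative integers $z'_i$ with finite sum, where $z'_i$ is also a function of the seed and $X(1),\dots,X(i)$. A plan defines a policy, which draws the seed itself and acts as follows at position $i$. It pauses for $z'_i$ slots, keeps pausing until the advertiser is available, and then plays her. Let $t'$ be her number of impressions by time $T$ under this policy. Put $\phi(y)=\min(y,y/\theta)$.

LEMMA 9.1. *Consider a sample path and an integer $\sigma\ge0$ such that*

$$\sum_{j\le i}g(p(j))(z'_j-z_j)\ge0\qquad\text{for all }i\ge\sigma .$$

*Let $\Lambda=\sum_i(z_i-z'_i)$ be the time saved. Then $t'-t\ge\phi(\Lambda)-\theta\sigma-1$.*

Proof. Let $\sigma\le i<t$. After its planned pauses at position $i$, the new policy has at least the balance from which $\pi$ made impression $i+1$. It therefore needs no extra pause there. At any other position it needs at most $\theta-1$ extra pauses. Ignoring the horizon, it makes impression $j$ no later than slot

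$$j+\sum_i z'_i+\theta\sigma+(\theta-1)(j-t)^+=T-\Lambda+\theta\sigma+\phi^{-1}(j-t).$$

This is at most $T$ for $j=t+\lfloor\phi(\Lambda-\theta\sigma)\rfloor$. The claim follows because $\phi$ is 1-Lipschitz. □

### 9.3 Proof of Theorem 4.1

**Reduction.** Let $N_y$ be the largest expected number of impressions that any policy can give advertiser $k$ when her mean is $y$. It is attained using only her and arm 0, since her account does not depend on what is played during her pauses. Let $D_y=N_y-\mathbb E_y[t]\ge0$ be the shortfall of $\pi$. If all other advertisers have mean $\mu_0+\zeta$, the regret of $\pi$ is at least $(y-\mu_0)D_y-\zeta T$.

It therefore suffices to find $x\le u<u'<1$ and $c>0$ such that

$$D_u+D_{u'}\ge cT-o(T),\tag{1}$$

uniformly in $\pi$ and in the law of the seed. We then take $\zeta$ small.

**Choice of parameters.** By Proposition 1, $\alpha$ takes every value in $[\alpha(x),1)$ on $[x,1)$. Choose $x\le u<v<u'<1$ and levels $\beta_0,\dots,\beta_3$ such that

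$$q<\alpha(u)<\beta_0<\beta_1<\alpha(v)<\beta_2<\beta_3<\alpha(u').$$

Set

$$c_1=\frac1\theta\Big(1-\frac{g(\beta_2)}{g(\beta_3)}\Big),\qquad c_2=\frac1\theta\Big(1-\frac{g(\beta_0)}{g(\beta_1)}\Big),\qquad \epsilon=\frac{c_2}8 .$$

Let $\mathcal A=\{p(i)\le\beta_2\text{ for all }i\}$. We claim that $\mathbb P_v(\mathcal A)>0$. Indeed, for some $i_0$, with positive probability $p(i)\le\beta_2$ for all $i>i_0$. Setting the first $i_0$ rewards to zero preserves this property, and makes the earlier scores at most $q$.

Almost surely under $\mathbb P_v$, we have $p(i)>\beta_1$ infinitely often. By Lévy's zero–one law, we also have $\mathbb P_v(\mathcal A\mid X(1),\dots,X(i))\to\mathbf 1_{\mathcal A}$. Hence there is an event $\mathcal H$, which fixes the first $L$ rewards for some $L$, such that $p(L)>\beta_1$ on $\mathcal H$ and $\mathbb P_v(\mathcal A\mid\mathcal H)\ge1-\epsilon$.

The event $\mathcal A$ is decreasing in the rewards, so $\mathbb P_u(\mathcal A\mid\mathcal H)\ge1-\epsilon$ as well. Since $\alpha(u)<\beta_0$, we may fix $M\ge L$ such that the event $\mathcal B=\{p(i)\le\beta_0\text{ for all }i>M\}$ satisfies $\mathbb P_u(\mathcal B\mid\mathcal H)\ge1-\epsilon$.

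Count the early pauses at moderate scores:

$$Z=\sum_{i\le M}z_i\mathbf 1\{p(i)\le\beta_2\}.$$

This is a function of the seed and the first $M$ rewards. Bounding the likelihood ratio gives

$$\mathbb E_u[Z]\le\Big(\frac{1-u}{1-u'}\Big)^M\mathbb E_{u'}[Z].\tag{2}$$

**Under $u'$, early pauses are a mistake.** Let $\sigma=\min\{i>M:p(i)\ge\beta_3\}$. It is almost surely finite and does not depend on $T$. Consider the plan that deletes the pauses counted in $Z$, and adds $\lceil Zg(\beta_2)/g(\beta_3)\rceil$ pauses at position $\sigma$. Lemma 9.1 applies and gives $t'-t\ge c_1Z-\theta\sigma-2$. We also have $t'-t\ge-T\ge c_1Z-2T$. Therefore

$$D_{u'}\ge c_1\mathbb E_{u'}[Z]-\mathbb E_{u'}[\min(2T,\theta\sigma+2)]=c_1\mathbb E_{u'}[Z]-o(T).\tag{3}$$

**Under $u$, omitting them is a mistake.** The advertiser spends at most $GT$. In the CPI case $G<1$, and in the CPC case $G<u$. By the law of large numbers there is thus $\eta>0$ such that $\mathbb P_u(t>(1-2\eta)T)\to0$, uniformly in $\pi$.

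Let $n_0=\lfloor\eta T\rfloor$. Consider the plan that equals $(z_i)$ outside $\mathcal H$ and makes two changes on $\mathcal H$:

- it adds $\lceil n_0\,g(\beta_0)/g(\beta_1)\rceil$ pauses at position $L$;
- it deletes the first $n_0$ pauses made at positions $i>M$ with $p(i)\le\beta_0$, or all of them if there are fewer.

The added pauses come first and bring in at least as much money as the deleted ones. So Lemma 9.1 applies with $\sigma=0$. Outside $\mathcal H$ we have $\Lambda=0$, and on $\mathcal H$ we have $\phi(\Lambda)\ge-\eta T$. Define

$$\mathcal F=\mathcal A\cap\mathcal B\cap\{Z\le\eta T\}\cap\{t\le(1-2\eta)T\}.$$

On $\mathcal F$, policy $\pi$ makes at least $2\eta T$ pauses, and exactly $Z$ of them are at positions $i\le M$. On $\mathcal H\cap\mathcal F$ the plan therefore deletes $n_0$ pauses, so $\phi(\Lambda)\ge c_2\eta T-2$. Markov's inequality gives

$$\mathbb P_u(\mathcal H\setminus\mathcal F)\le2\epsilon\,\mathbb P_u(\mathcal H)+\frac{\mathbb E_u[Z]}{\eta T}+o(1).$$

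Consequently

$$D_u\ge\eta T\big(c_2\mathbb P_u(\mathcal H)-2\mathbb P_u(\mathcal H\setminus\mathcal F)\big)-3\ge\tfrac12c_2\eta\,\mathbb P_u(\mathcal H)\,T-2\mathbb E_u[Z]-o(T).\tag{4}$$

Inequalities (2), (3) and (4) imply (1). □

### 9.4 Upper bounds: intermediate results

A *replay* of a feasible virtual trajectory goes through its slots in order. In each one it plays either the same arm or arm 0, and it inserts slots of arm 0 while the wanted advertiser is unavailable. We analyse a replay as if there were no horizon. Cutting it at time $T$ then costs at most one unit of reward per lost slot.

The *deficit* $\Delta_k$ of advertiser $k$ is the sum, over the replayed slots, of the positive part of the virtual change in her balance minus the real change.

LEMMA 9.2. *A replay that plays only advertisers in $\mathcal K$ and arm 0 inserts at most $1+\sum_{k\in\mathcal K}\Delta_k/\underline g$ slots.*

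Proof. Suppose that advertiser $k$ causes the $N$-th insertion. Just before it, her virtual balance is at least 1 and her real balance is below 1. Her real balance is also at least her virtual balance plus $(N-1)\underline g-\Delta_k$. Hence $(N-1)\underline g<\Delta_k$. □

Let $\omega$ be a concave non-decreasing modulus of continuity common to all the $g_k$, so that $\omega(s)\to0$ as $s\to0$.

LEMMA 9.3. *Let $\mathcal K$ be a set of advertisers. Suppose that $(1-s)\mu_k\le\hat\mu_k\le\mu_k$ for $k\in\mathcal K$, and that $\mu_k\le\mu_0+s$ for the other advertisers. Then the instance $\hat\mu=(\hat\mu_k)_{k\in\mathcal K}$ satisfies*

$$V^\star_{\hat\mu}(T)\ge V^\star_\mu(T)-\big(s+K\omega(s)/\underline g\big)T-1 .$$

Proof. We construct a policy for the instance $\hat\mu$. For $k\in\mathcal K$, it turns zeros of its rewards $X_k$ into ones independently, so as to obtain an i.i.d. sequence $Y_k\ge X_k$ of mean $\mu_k$. It draws the other sequences $Y_k$ itself. It runs a deterministic optimal policy for $\mu$ on $Y$ and replays it, replacing advertisers outside $\mathcal K$ by arm 0. Each replayed slot loses at most $s$ in mean reward.

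Given $Y$, the virtual trajectory is fixed, and each click of $Y_k$ is missing from $X_k$ with probability at most $s$. Hence $\mathbb E[p^Y_k(t)-p^X_k(t)\mid Y]\le s$ for every $t$. Real costs never exceed virtual costs, so Jensen's inequality gives $\mathbb E[\Delta_k]\le T\omega(s)$. Lemma 9.2 completes the proof. □

### 9.5 Proof of Theorem 5.1

**Parameters.** Fix $\epsilon>0$ with $\mu_0+4\sqrt\epsilon<1$, and choose in turn:

- $m$ such that $\mathbb P(|\bar\mu_k(j)-\mu_k|\le\epsilon\text{ for all }j\ge m)\ge1-\epsilon$ for every $\mu_k$, using Hoeffding's inequality and a union bound;
- $M\ge2m$ such that $\sum_{i\le2m}a_k(t,i)\le\epsilon$ for all $k$ and all $t\ge M$;
- $J\ge M$ such that $\mathbb P(\sigma_k>J)\le\epsilon$ for all $k$ when $\mu_k=\mu_0+\sqrt\epsilon$.

The last choice is possible because the ceilings equal 1. By monotonicity of the scores, the same bound holds for every larger $\mu_k$. None of these choices depends on $\mu$ or $T$.

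Let $\mathcal G_1$ be the event that $|\bar\mu_k(m)-\mu_k|\le\epsilon$ for all $k$. Write $S_k(j)=\sum_{l=1}^jX_k(m+l)$. Let $\mathcal G\subset\mathcal G_1$ be the event that, in addition:

- $|S_k(j)/j-\mu_k|\le\epsilon$ for all $k$ and all $j\ge m$;
- $\sigma_k\le J$ for all $k$ with $\mu_k\ge\mu_0+\sqrt\epsilon$.

Then $\mathbb P(\mathcal G^c)\le3K\epsilon$.

**The virtual trajectory is nearly optimal.** By Lemma A.2, the $U_k(j)$ are i.i.d. uniform variables. They are independent of the first $m$ rewards of all advertisers. Given those rewards, the $Y_k$ are therefore independent i.i.d. Bernoulli sequences with means exactly $\hat\mu_k$.

Let $\hat V$ be the sum of the virtual means of the arms played in the virtual trajectory. Its conditional expectation is $V^\star_{\hat\mu}(T)$. On $\mathcal G_1$ we have $\mu_k-3\epsilon\le\hat\mu_k\le\mu_k-\epsilon$, so Lemma 9.3 applies with $s=4\sqrt\epsilon$. Since $\hat V\le T$,

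$$\mathbb E[\hat V\mathbf 1_{\mathcal G}]\ge V^\star_\mu(T)-\big(4\sqrt\epsilon+K\omega(4\sqrt\epsilon)/\underline g+3K\epsilon\big)T-1 .\tag{5}$$

**The deficits are small.** Work on $\mathcal G$, and let $k\in\mathcal K$ and $j\ge m$. If $X_k(m+j)=0$, then $\rho_k(j)\ge S_k(j)+1$. This gives $U_k(j)>\mu_k-\epsilon\ge\hat\mu_k$, so $Y_k(m+j)=0$. Hence $Y_k(i)\le X_k(i)$ for all $i\ge2m$.

When the virtual position of $k$ is $t$, her real position is $\max(t,\sigma_k)$. If $t\le\sigma_k$, her real score is at least $1-\epsilon$. If $t>\sigma_k$, then

$$p^Y_k(t)-p^X_k(t)\le\sum_{i\le2m}a_k(t,i)\le\epsilon .$$

In both cases her real deposit is at least her virtual deposit minus $\omega(\epsilon)$.

A real cost exceeds the virtual cost only in the CPC case, at a position $m+j>\sigma_k$ with $X_k(m+j)=1$ and $Y_k(m+j)=0$. There $\rho_k(j)\le S_k(j)$, so $U_k(j)\in[\mu_k-3\epsilon,\mu_k+\epsilon]$. The expected number of such $j\le T$ is at most $4\epsilon T$. Thus

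$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{k\in\mathcal K}\Delta_k\Big]\le K(\omega(\epsilon)+4\epsilon)T.\tag{6}$$

**Conclusion.** On $\mathcal G$, steps 1 and 2 take at most $\theta KJ$ slots. At most $KJ$ virtual impressions are replaced by arm 0. Every other replayed slot has a real mean at least as large as its virtual mean. By (5), (6) and Lemma 9.2,

$$\sup_\mu R^\pi_\mu(T)\le A\big(\sqrt\epsilon+\omega(4\sqrt\epsilon)\big)T+AJ,$$

where $A$ depends only on $K$ and $\underline g$. Finally let $\epsilon=\epsilon(T)\to0$ slowly enough that $J=o(T)$. □

### 9.6 Proof of Corollary 6.1

In (i) we have $\alpha(x)=x$, so Theorem 4.1 applies with any $x>\max(\mu_0,G)$. In (ii), arbitrarily long streaks of clicks occur infinitely often, so $\alpha\equiv1$.

For (iii), let $\kappa=\liminf_t w(t)/\log t$. By Corollary 5.2, it suffices to prove two facts.

First, if $\kappa\log(1/x)<1$ then $\alpha(x)=1$. Indeed, for some $\epsilon>0$ there are infinitely many $t$ with $x^{w(t)}\ge t^{\epsilon-1}$, and for these $w(t)=O(\log t)$. Cut $(t/2,t]$ into blocks of length $w(t)$. With probability tending to 1 along these $t$, some block consists of clicks only. Since $w$ is non-decreasing, the score at the end of that block is 1.

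Second, if $\kappa\log(1/x)>1$ then $\alpha(x)<1$. Since $I(1,x)=\log(1/x)$, there is $\beta\in(\max(q,x),1)$ with $\kappa I(\beta,x)>1$. Chernoff's bound gives $\mathbb P(p(t)>\beta)\le e^{-\min(t,w(t))I(\beta,x)}$, which is summable. By the Borel–Cantelli lemma, $\alpha(x)\le\beta$. □

### 9.7 Fixed windows: intermediate results

From now on the windows are fixed and the instance is separated. The letter $A$ denotes constants that do not depend on $T$. Define

$$C_k(t)=\sum_{i=1}^t\big(e_k(i)+G_k-g_k(p_k(i-1))\big).$$

Let the *waste* $W_k(n)$ be the sum of $G_k-g_k(\text{score})$ over the pauses of $k$ in the first $n$ slots. By the definition of the balance,

$$G_kn=C_k(t_k(n))+B_k(n)+W_k(n).\tag{7}$$

LEMMA 9.4. *Uniformly over policies,*

$$\bar RT-V^\pi_\mu(T)=\sum_{k\text{ top}}\frac{\mu_k-\nu}{\lambda_k}\mathbb E[B_k(T)+W_k(T)]+\sum_{k\ge0:\ \mu_k<\nu}(\nu-\mu_k)\mathbb E[t_k(T)]+O(1).$$

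Proof. The event $\{t_k(T)\ge i\}$ is independent of $X_k(i),X_k(i+1),\dots$, and hence of $e_k(i)$ and $p_k(i-1+w_k)$. Replacing $p_k(i-1)$ by $p_k(i-1+w_k)$ throughout $C_k(t)$ changes it by at most $w_k$. Therefore $\mathbb E[C_k(t_k(T))]=\lambda_k\mathbb E[t_k(T)]+O(1)$, and (7) gives

$$d_kT-\mathbb E[t_k(T)]=\mathbb E[B_k(T)+W_k(T)]/\lambda_k+O(1).$$

Substitute this, for the top arms, in $V^\pi_\mu(T)=\nu T+\sum_k(\mu_k-\nu)\mathbb E[t_k(T)]$. □

Fix $\epsilon>0$ smaller than $\underline g/4$ and than every gap between two means, and such that

$$\sum_{k\text{ top}}(d_k+\epsilon)\le1-4\epsilon,\qquad\sum_{k:\mu_k\ge\nu}(d_k-\epsilon)\ge1+\epsilon .\tag{8}$$

For deterministic $n\ge0$ and $\ell\ge1$, let $\mathcal E(n,\ell)$ be the event that

$$|C_k(t_k(n)+t)-C_k(t_k(n))-\lambda_kt|\le\epsilon\lambda_k\ell\qquad\text{for all }k\ge1\text{ and }t\le\ell .$$

Given the first $n$ slots, the unread rewards of $k$ are i.i.d. Each of them affects the increment of $C_k$ by at most $w_k+1$, and the conditional mean of this increment is within $w_k$ of $\lambda_kt$. The bounded differences inequality [8] and a union bound give

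$$\mathbb P(\mathcal E(n,\ell)^c)\le Ae^{-\ell/A}.\tag{9}$$

By (7) and (8), on $\mathcal E(0,T)$ the top arms receive at most $(1-4\epsilon)T$ impressions, whatever the policy.

### 9.8 Proof of Theorem 5.3 and Proposition 2

We bound each term of Lemma 9.4 under Park-KL-UCB. Let $\mathcal G$ now be the event that $tI(\bar\mu_k(t),\mu_k)<f(T)$ for all $k\ge1$ and $t\le T$. Lemma A.1 gives $\mathbb P(\mathcal G^c)=O(1/T)$. On $\mathcal G$, Pinsker's inequality gives

$$\mu_k\le b_k(t)\le\mu_k+\sqrt{2f(T)/t}.\tag{10}$$

A *decision time* is a time $n<T$ at which step 2 of the algorithm selects an arm.

**Waste.** Given the past, the number $L$ of impressions in a run of advertiser $k$ satisfies $\mathbb P(L>jw_k)\le(1-\mu_k^{w_k})^j$. The run occupies at most $\theta L$ slots. A run started at decision time $n$ is *short* if $L\le r(n)$. In that case the reserve pays for it, and no slot is inserted. Runs of arm 0 are also short.

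Let $H$ be the number of slots in all other runs, including the initial ones. Since $L$ has exponential tails,

$$\mathbb E[H]\le A+A\sum_{n<T}e^{-r(n)/A}=O(1).$$

An advertiser pauses at a score below 1 only in slots counted by $H$. Hence $W_k(T)\le H$.

**Plays of arms below $\nu$.** Call a decision time $n$ *starved* if no arm with $\mu_k\ge\nu$ is eligible. This is impossible when $\nu=\mu_0$. At a starved time, (7) gives $C_k(t_k(n))\ge G_kn-r(n)-H$ for all these arms. On $\mathcal E(0,n)$ it follows that $t_k(n)\ge(d_k-\epsilon)n-(r(n)+H)/\lambda_k$. Summing over these arms and using (8), we obtain

$$\epsilon n\le A(1+\sqrt n+H).$$

By (9) and $\mathbb E[H]=O(1)$, the expected number of starved times is $O(1)$. So is the expected total length of the runs started at those times.

On $\mathcal G$, the arm selected at any other decision time has index at least $\nu$. If $\mu_0<\nu$, this gives $\mathbb E[t_0(T)]=O(1)$.

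For an advertiser with $\mu_k<\nu$, let $\tau_k=\min\{t:b_k(t)<\nu\}$. Her runs that start at a position below $\tau_k$ all end by the first position $t\ge\tau_k$ with score 1. Hence $\mathbb E[t_k(T)]\le\mathbb E[\tau_k]+O(1)$. Let $0<\eta<\nu-\mu_k$. For $t\ge f(T)/I(\mu_k+\eta,\nu)$, the event $\tau_k>t$ forces $\bar\mu_k(t)\ge\mu_k+\eta$, which has probability at most $e^{-2t\eta^2}$. Therefore

$$\mathbb E[t_k(T)]\le\frac{f(T)}{I(\mu_k+\eta,\nu)}+O(1).$$

**Final balances.** Take $T$ large and work on $\mathcal G\cap\mathcal E(0,T)\cap\{H\le\epsilon T\}$. The complement of this event has probability $O(1/T)$, so it contributes $O(1)$ to $\mathbb E[B_k(T)]$.

Call a non-top arm *inflated* while its index exceeds $\nu+\epsilon$. By (10), an inflated arm has had $O(\log T)$ impressions. We have the following counts:

- short runs of top arms occupy at most $(1-4\epsilon)T$ slots;
- short runs started by inflated arms occupy $O(\sqrt T)$ slots;
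- short runs started before time $\epsilon T$ occupy at most $\epsilon T+O(\sqrt T)$ slots;
- runs that are not short occupy at most $\epsilon T$ slots.

These add up to less than $T$. So at some decision time $n_1\ge\epsilon T$, the selected arm is neither top nor inflated. An inflated arm would then have balance at least $\underline g\epsilon T-O(\log T)>r(n_1)$, and would have been preferred. Thus no arm is inflated at time $n_1$, nor later, because indices do not increase. Top arms have indices above $\nu+\epsilon$. Hence none of them is eligible at time $n_1$, and from then on they have priority over all other arms.

Let $T-\ell\ge n_1$ be the last decision time at which no top arm is eligible. Each top arm has balance below $1+\sqrt\ell$ at that time, so $B_k(T)\le1+\sqrt\ell+\ell$.

Every run started after time $T-\ell$ belongs to a top arm. The top arms therefore receive at least $\ell-1-\sqrt\ell-H$ impressions in the last $\ell$ slots. On the other hand, (7) gives, for each top arm,

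$$C_k(t_k(T))-C_k(t_k(T-\ell))\le G_k\ell+1+\sqrt\ell .$$

On $\mathcal E(T-\ell,\ell)$, they therefore receive at most $(1-4\epsilon)\ell+A\sqrt\ell$ impressions in these slots. So either $\ell\le A(1+H)$, or $\mathcal E(T-\ell,\ell)$ fails. Summing (9) over the possible values of $\ell$, we obtain

$$\mathbb E[B_k(T)]\le A(1+\mathbb E[H])+A\sum_{j\ge1}je^{-j/A}=O(1).$$

**Conclusion.** Lemma 9.4 now bounds $\bar RT-V^\pi_\mu(T)$ by the right-hand side of Theorem 5.3(i). The same lemma shows that $V^\star_\mu(T)\le\bar RT+O(1)$, which proves (i). Letting $T\to\infty$ and then $\eta\to0$ gives (ii).

For Proposition 2, run the algorithm with the constant indices $b_k\equiv\mu_k$. These satisfy (10), so the bounds on waste, starved times and final balances still hold. Arms below $\nu$ are now selected only at starved times. Every term in Lemma 9.4 is then $O(1)$. □

### 9.9 Proof of Theorem 4.2

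By Proposition 2, Lemma 9.4 gives the regret up to $O(1)$. Fix an advertiser $k$ with $\mu_k<\nu$. Obtain $\mu'$ from $\mu$ by raising $\mu_k$ to a value $\mu'_k\in(\nu,1)$ below the means of all top arms. For all but finitely many such values, $\mu'$ is separated. Let $\mathcal A=\{t_k(T)>\epsilon T\}$. Lemma 9.4 gives $R^\pi_\mu(T)\ge T\,\mathbb P_\mu(\mathcal A)/A-A$.

Under $\mu'$, the arms better than $k$ are the top arms of $\mu$, and their effective budgets sum to less than 1. So the threshold $\nu'$ of the new instance satisfies $\nu'\le\mu'_k$. There are two cases.

- If $\nu'<\mu'_k$, then $k$ is a top arm of $\mu'$. Since $C_k(t)\le2t$, identity (7) gives $B_k(T)+W_k(T)\ge G_kT/2$ on $\mathcal A^c$.
- If $\nu'=\mu'_k$, the better arms receive at most $(1-4\epsilon)T$ impressions, except with exponentially small probability. On $\mathcal A^c$, the arms below $\nu'$ then receive at least $3\epsilon T$.

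In both cases $R^\pi_{\mu'}(T)\ge T\,\mathbb P_{\mu'}(\mathcal A^c)/A-A$. Since $\pi$ is uniformly good, $\mathbb P_\mu(\mathcal A)+\mathbb P_{\mu'}(\mathcal A^c)\le T^{-1+o(1)}$. Lemma A.3 then gives

$$\liminf_{T\to\infty}\frac{\mathbb E_\mu[t_k(T)]}{\log T}\ge\frac1{I(\mu_k,\mu'_k)}.$$

Let $\mu'_k\downarrow\nu$ and substitute in Lemma 9.4. □

### 9.10 Proof of Proposition 3

Consider the best advertiser. Under CPI pricing her effective budget is below 1, so she is a top arm. By Lemma 9.4 and Proposition 2, it suffices to show that her expected waste is $\Omega(T)$.

Let $N$ count the slots in which she is available but not played. The greedy policy has $N=0$. For B-KL-UCB, whose index in slot $n$ uses $f(n)$, such a slot requires one of two events. Either her index is below her mean, which happens in $O(\log\log T)$ slots in expectation by Lemma A.1. Or a worse advertiser is played with an index at least that mean, which happens $O(\log T)$ times on the event $\mathcal G$ of Section 9.8, by Pinsker's inequality. So $\mathbb E[N]=O(\log T)$ for both policies.

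The quantity $(B-2)^+$ increases only in these $N$ slots, and by at most 1 each time. It falls by at least $1-G$ at each impression made from a balance above 3. There are therefore at most $N/(1-G)$ such impressions.

Cut her reward sequence into blocks of length $w+j$, where $j=\lceil3/(1-G)\rceil+1$. Consider a completed block without clicks. Her score is 0 during its last $j$ impressions, and a balance of at most 3 cannot pay for $j$ impressions in consecutive slots. So the block contains either an impression from a balance above 3 or a pause at score 0. The number of such blocks is thus at most

$$\frac N{1-G}+\frac{W(T)}{G-g(0)} .$$

She receives at least $(T-N)/\theta-1$ impressions. By the law of large numbers, the expected number of completed blocks without clicks is $\Omega(T)$. Hence $\mathbb E[W(T)]=\Omega(T)$. □

## APPENDIX

### A. QUOTED RESULTS

LEMMA A.1 ([7]; see [5, Lemma A.1]). *For $T\ge2$ and $y>1$,*

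$$\mathbb P\Big[\max_{1\le t\le T}tI(\bar\mu_k(t),\mu_k)\ge y\Big]\le2e\lceil y\log T\rceil e^{-y}.$$

LEMMA A.2 ([13]). *Let $Z_1,Z_2,\dots$ be i.i.d. with a continuous distribution, and let $\rho(j)=|\{l\le j:Z_l\ge Z_j\}|$. Then the $\rho(j)$ are independent, and $\rho(j)$ is uniform on $\{1,\dots,j\}$.*

LEMMA A.3 ([17]; see [5, Lemma 10.2 and Proposition 2]). *Let $\mu$ and $\mu'$ differ only in coordinate $k$. For any policy and any event $\mathcal A$ determined by the first $T$ slots,*

$$\mathbb P_\mu(\mathcal A)+\mathbb P_{\mu'}(\mathcal A^c)\ge\tfrac12\exp\big(-\mathbb E_\mu[t_k(T)]\,I(\mu_k,\mu'_k)\big).$$

Lemma A.3 applies to our model because scores and balances are functions of the past plays and observed rewards.
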